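\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}

\title{\bf Sharp Uniform Convergence and Additive Sample Complexity of Nonconvex-(Strongly)-Concave Stochastic Minimax Optimization}
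\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed for primal stationarity in nonconvex-(strongly)-concave (NC-SC\,/\,NC-C) stochastic minimax optimization. Zhang, Hu, Zhang and He obtained the bounds $\tilde\cO(d\kappa^2\eps^{-2})$ and $\tilde\cO(d\eps^{-4})$ through uniform convergence, where $d$ is the primal dimension and $\kappa$ the condition number, and asked whether the second can be reduced. We first prove a \emph{localized} uniform convergence theorem. For NC-C problems, the worst-case rate on a ball of radius $r\le1$ is $\Theta(n^{-1/4}+\min\{r,(r^2d/n)^{1/4}\})$. On the whole domain, the sample complexities are $\Theta(d\kappa^2\eps^{-2})$ and $\Theta(d\eps^{-4})$, with no logarithms, and exact solutions of the empirical problem need this many samples. We then use localization to build an estimator whose sample complexities are \emph{additive}: $\cO((\kappa^2+d\log^3(2d))\eps^{-2})$ and $\cO(\eps^{-4}+d\log^3(2d)\eps^{-2})$. The first term of each bound is necessary for every estimator. In particular, the optimal NC-C rate is $\Theta(n^{-1/4})$ whenever $d\log^3(2d)\le\sqrt n$. No bound depends on the dual dimension. The guarantees are statistical: the estimator solves nonconvex subproblems globally.
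\end{abstract}

\section{Introduction}

Let $\cX\subset\RR^d$ and $\cY\subset\RR^{d'}$ be compact convex sets, and let $f(x,y;\xi)$ be a smooth loss that is concave in $y$ and possibly nonconvex in $x$. Our subject is the population problem
\begin{equation}\label{eq:pop}
\min_{x\in\cX}\max_{y\in\cY}\ F(x,y)\triangleq\E_\xi[f(x,y;\xi)].
\end{equation}
The law of $\xi$ is seen only through an i.i.d.\ sample $S=(\xi_1,\dots,\xi_n)$, which defines the empirical problem
\begin{equation}\label{eq:emp}
\min_{x\in\cX}\max_{y\in\cY}\ F_S(x,y)\triangleq\frac1n\sum_{i=1}^nf(x,y;\xi_i).
\end{equation}
Write $\Phi=\max_yF(\cdot,y)$ and $\Phi_S=\max_yF_S(\cdot,y)$ for the primal functions, and $H$ and $H_S$ for their Moreau envelopes. The target is a point $x$ with $\norm{\nabla H(x)}\le\eps$. Under strong concavity, $\Phi$ is smooth and one may use its gradient instead.

For any data-dependent $x\in\cX$,
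\begin{equation}\label{eq:decomp}
\norm{\nabla H(x)}\le\underbrace{\norm{\nabla H_S(x)}}_{\text{optimization error}}+\underbrace{\sup_{\cX}\norm{\nabla H_S-\nabla H}}_{\text{uniform convergence}}.
\end{equation}
Zhang, Hu, Zhang and He \cite{ZHZH} proved that the last term is $\tilde\cO((d/n)^{1/4})$ in expectation for NC-C problems, and that its analogue for $\nabla\Phi$ is $\tilde\cO(\kappa\sqrt{d/n})$ for NC-SC problems. Both resulting sample complexities \emph{multiply} the dimension by the cost of the inner maximization. They left open whether the NC-C bound can be improved. We address the following question.
\begin{center}
\emph{Is this product necessary, either for uniform convergence\\ or for finding a stationary point of the population problem?}
\end{center}
It is necessary for uniform convergence, and even for the exact solution of \eqref{eq:emp}. It is not necessary for finding a stationary point. The reason is that the NC-C rate becomes dimension-free on balls of radius $d^{-1/2}$, and a suitable ball can be located with few samples.

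\subsection{Contributions}

Table \ref{tab} summarizes the results. We work under the assumptions of \cite{ZHZH}.

\begin{itemize}[leftmargin=2em]
\item \textbf{Sharp uniform convergence.} Theorem \ref{thm:local} gives high-probability bounds on any fixed ball, in both settings at once. In the NC-C case it replaces $d$ by $1+r^2d$, where $r$ is the radius. Theorem \ref{thm:global} deduces the bounds of \cite{ZHZH} without their logarithms in $n$, and a $\sqrt\kappa$ dependence for the Moreau envelope. Theorem \ref{thm:lower} gives matching lower bounds, including the dependence on $r$ in the NC-C case.

\item \textbf{Additive sample complexity.} Theorem \ref{thm:additive} reduces the number of samples for an $\eps$-stationary point of \eqref{eq:pop}. Up to logarithms, the gain over \cite{ZHZH} is a factor $\min\{d,\eps^{-2}\}$ for NC-C problems and $\min\{d,\kappa^2\}$ for NC-SC problems. By Theorem \ref{thm:all}, the bounds are optimal up to constants when $d\log^3(2d)$ is at most $\eps^{-2}$ and $\kappa^2$, respectively.
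\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
\hline\hline
&\multicolumn{2}{c|}{\textbf{Uniform convergence}}&\multicolumn{2}{c}{\textbf{Population stationarity}}\\ \cline{2-5}
\textbf{Setting}&\cite{ZHZH}&Theorems \ref{thm:global}, \ref{thm:lower}&Theorem \ref{thm:additive}&Theorem \ref{thm:all}\\ \hline
NC-SC&$\tilde\cO(d\kappa^2\eps^{-2})$&$\Theta(d\kappa^2\eps^{-2})$&$\cO(\kappa^2\eps^{-2}+d\log^3(2d)\eps^{-2})$&$\Omega(\kappa^2\eps^{-2})$\\
NC-C&$\tilde\cO(d\eps^{-4})$&$\Theta(d\eps^{-4})$&$\cO(\eps^{-4}+d\log^3(2d)\eps^{-2})$&$\Omega(\eps^{-4})$\\
\hline\hline
\end{tabular}
\caption{Sample complexities for small $\eps$, with smoothness, gradient bound and diameters held fixed.}
\label{tab}
\end{table}

\subsection{Literature Review}

\paragraph{Nonconvex Minimax Optimization}
Stochastic first-order methods attain the dimension-free complexities $\cO(\kappa\eps^{-4})$ and $\cO(\eps^{-6})$ in the two settings, and variance reduction improves the NC-SC exponent of $\eps$ \cite{SAPD}. Recent $\Omega(\eps^{-6})$ bounds for NC-C problems \cite{WGY,SongXu} concern zero-respecting methods, in a dimension that grows with $1/\eps$. They do not apply to estimators that see whole sample functions. Wu et al.\ \cite{WuFresh} characterize the NC-SC complexity with fresh stochastic gradients. Their bound contains a term $\kappa^2\eps^{-2}$, obtained by a two-point argument, and the NC-SC part of Theorem \ref{thm:all} is its counterpart in our model.

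\paragraph{Uniform Convergence}
For minimization, the rate $\tilde\cO(\sqrt{d/n})$ is known for gradients \cite{Mei} and for Moreau envelope gradients \cite{DD22}. Apart from \cite{ZHZH}, the closest work is by Zhu, Li and Liu \cite{Zhu}. They prove a localized NC-SC bound under a Bernstein condition in place of bounded gradients. Its leading dimension-dependent term has order $\kappa^2\norm{x-x^*}\sqrt{d/n}$, and it does not cover NC-C problems. For convex minimization, Carmon, Livni and Yehudayoff \cite{CLY} obtained the additive bound $\tilde\cO(d/\eps+1/\eps^2)$ for excess risk. Like them, we use convexity of the individual losses to control a variance in Bernstein's inequality. Placing independent noise at the points of a packing, as our lower bounds do, follows Feldman \cite{Feldman}.

\paragraph{Localization and Warm Starts}
Our estimator iterates the norm penalty of Ekeland's variational principle \cite{Ekeland}. Repeated recentering is familiar from convex optimization, as recursive regularization \cite{AZ} and iterative localization \cite{FKT}. Lowy, Ullman and Wright \cite{LUW} start from an approximate global minimizer to obtain better stationarity under differential privacy. Our last step is a proximal refinement, as in \cite{SAPD,WuFresh}. We analyze it through the stability of saddle points \cite{ZHWZ} and a theorem of Lei \cite{Lei}.

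\section{Problem Setting}

\paragraph{Notations}
Norms are Euclidean, $B(x,r)$ is the closed ball in $\RR^d$, and $\osc_Bh=\sup_Bh-\inf_Bh$. For a function $W$ of $\xi$, put $\norm W_{L^2}=(\E\norm{W(\xi)}^2)^{1/2}$ and $\Delta W=\frac1n\sum_iW(\xi_i)-\E W(\xi)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{assumption}[Main Settings]\label{as}
The sets $\cX,\cY$ are nonempty, compact and convex. The loss is measurable and integrable in $\xi$. For every $\xi$:
\begin{itemize}[leftmargin=2em]
\item $f(\cdot,\cdot;\xi)$ is continuously differentiable, with $\norm{\nabla f}\le G$ on $\cX\times\cY$;
\item each of $\nabla_xf$ and $\nabla_yf$ changes by at most $L(\norm{x-x'}+\norm{y-y'})$ between points $(x,y)$ and $(x',y')$ of $\cX\times\cY$;
\item $f(x,\cdot;\xi)$ is $\mu$-strongly concave on $\cY$ for each $x\in\cX$, where $0\le\mu\le L$.
\end{itemize}
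\end{assumption}

The NC-SC case is $\mu>0$, with $\kappa=L/\mu$. The NC-C case is $\mu=0$, with $\kappa=\infty$. Set
\[
R=\max\{1,L\diam(\cX)/G\},\qquad D=\max\{1,L\diam(\cY)/G\}.
\]
\textbf{From now on we take $L=G=1$.} This is achieved by passing to $(L/G^2)f(Gx/L,Gy/L;\xi)$, which preserves $\kappa$, $R$ and $D$. To return to the original units, multiply each gradient bound by $G$ and each radius by $G/L$.

\begin{definition}[Moreau Envelope]
For $x\in\RR^d$, let $H(x)=\min_{z\in\cX}\{\Phi(z)+\norm{z-x}^2\}$, and let $z(x)$ be the minimizer. Define $H_S$ and $z_S$ from $\Phi_S$ in the same way. Thus $H$ is the envelope $\Phi^{1/(2L)}$ of \cite{ZHZH}.
\end{definition}

The following standard facts hold for every law of $\xi$, including the empirical one.

\begin{lemma}[Properties of $\Phi$ and $H$ \cite{DD19,LJJ}]\label{lem:basic}
The function $\Phi$ is $1$-Lipschitz, and $\Phi+\frac12\norm\cdot^2$ is convex. The envelope $H$ is differentiable, $\nabla H(x)=2(x-z(x))$ is $2$-Lipschitz, and every minimizer of $\Phi$ on $\cX$ minimizes $H$ on $\RR^d$. If $\mu>0$ and $y^*(x)$ maximizes $F(x,\cdot)$, then $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$ is $(1+\kappa)$-Lipschitz.
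\end{lemma}

\paragraph{Performance Measurement}
We use the criteria of \cite{ZHZH}: the norm of $\nabla H$ and, when $\mu>0$, the norm of the gradient mapping
\[
\cG_\Phi(x)=(1+\kappa)\big(x-\proj_\cX(x-\nabla\Phi(x)/(1+\kappa))\big).
\]
Projection is nonexpansive. Hence, for every $\nu$ in the normal cone of $\cX$ at $x$,
\begin{equation}\label{eq:mapping}
\norm{\cG_\Phi(x)-\cG_{\Phi_S}(x)}\le\norm{\nabla\Phi(x)-\nabla\Phi_S(x)},\qquad\norm{\cG_\Phi(x)}\le\norm{\nabla\Phi(x)+\nu}.
\end{equation}
One rate function covers both settings:
\[
\psi(s)=\min\{\sqrt{Ds},\ \sqrt\kappa\,s\},\qquad s>0.
\]
It is increasing, $\psi(s)\ge\min\{1,s\}$, and $\psi(as)\le a\psi(s)$ for $a\ge1$.

\section{Uniform Convergence and Generalization}

\subsection{Localized Uniform Convergence}

We begin with a ball that is chosen independently of the sample.

\begin{theorem}[Localized Uniform Convergence]\label{thm:local}
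Under Assumption \ref{as}, fix $B=B(x_0,r)$ with $x_0\in\RR^d$ and $r\ge0$. For $t\ge1$, put
\[
\theta=\sqrt{(d+t)/n},\qquad\eta=\sqrt{t/n}+r\theta,\qquad\upsilon=\min\{r,\theta\}.
\]
There is an absolute constant $C_0$ such that, with probability at least $1-e^{-t}$,
\begin{align}
\sup_B\norm{\nabla H_S-\nabla H}&\le C_0(\psi(\eta)+\upsilon),\label{eq:locgrad}\\
\osc_B(H_S-H)&\le C_0D\eta,\label{eq:locosc}\\
\sup_{x\in B}\norm{\nabla\Phi_S(z(x))-\nabla\Phi(z(x))}&\le C_0\kappa(\eta+\upsilon)\qquad\text{if }\mu>0.\label{eq:locprimal}
\end{align}
Moreover, for every $\mu\ge0$,
\begin{equation}\label{eq:locexp}
\E\sup_B\norm{\nabla H_S-\nabla H}\le C\sqrt D\Big(n^{-1/4}+\min\big\{r,(r^2d/n)^{1/4}\big\}\Big).
\end{equation}
\end{theorem}

The theorem is algorithm-agnostic. Any method for an NC-C problem whose output lies within distance $r$ of a data-independent starting point has generalization error at most $\eps$ with $\cO((1+r^2d)\eps^{-4})$ samples. The proof is in Appendix \ref{app:local}.

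\paragraph{Proof Sketch}
\textbf{Step 1}: For each $x\in\RR^d$, the function $\cL_x(z,y)=F(z,y)+\norm{z-x}^2$ is $1$-strongly convex in $z$ and concave in $y$. Choose any saddle point $(z(x),y(x))$ on $\cX\times\cY$. Fix $\bar y\in\cY$ and define
\begin{equation}\label{eq:pgq}
\begin{gathered}
p_x(\xi)=\nabla_xf(z(x),y(x);\xi),\qquad g_x(\xi)=\nabla_yf(z(x),y(x);\xi),\\
q_x(\xi)=f(z(x),y(x);\xi)+\ip{g_x(\xi)}{\bar y-y(x)}.
\end{gathered}
\end{equation}
Gradients in $y$ are always taken within the affine hull of $\cY$, which preserves Assumption \ref{as}. A deterministic comparison bounds all three errors in terms of $\Delta p_x$, $\Delta g_x$ and $\Delta q_x$.

\noindent\textbf{Step 2}: The maximizer $y(x)$ may be discontinuous. However, the tangent plane of the loss at that maximizer is Lipschitz in mean square, with a constant that does not involve $\mu$.

\begin{lemma}[Regularity of Dual Tangent Planes]\label{lem:key}
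Let $\delta=\norm{x-x'}$. Then $\norm{z(x)-z(x')}\le2\delta$, $\mu\norm{y(x)-y(x')}^2\le\delta^2$, and
\[
\norm{g_x-g_{x'}}_{L^2}\le4\delta,\qquad\norm{q_x-q_{x'}}_{L^2}\le6D\delta.
\]
\end{lemma}

\noindent\textbf{Step 3}: We chain outward from $x_0$ using Bernstein's inequality and stop at scale $\theta$. The center contributes $\sqrt{t/n}$, and all links together contribute $r\theta$.\qed

\subsection{Uniform Convergence over the Whole Domain}

Covering the domain with unit balls strengthens both uniform convergence theorems of \cite{ZHZH}. The proof is in Appendix \ref{app:global}.

\begin{theorem}[Uniform Convergence, NC-SC and NC-C]\label{thm:global}
Under Assumption \ref{as}, let $\Lambda=\log(2R+3)$. Then
\[
\Big(\E\sup_\cX\norm{\nabla H_S-\nabla H}^2\Big)^{1/2}\le C\min\Big\{\sqrt D\Big(\frac{d\Lambda}n\Big)^{1/4},\ \sqrt{\frac{\kappa d\Lambda}n}\Big\}.
\]
If $\mu>0$, then also $\E\sup_\cX\norm{\nabla\Phi_S-\nabla\Phi}\le C\kappa\sqrt{d\Lambda/n}$.
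\end{theorem}

\subsection{Matching Lower Bounds}

\begin{theorem}[Tightness]\label{thm:lower}
Let $n,d\ge1$ and $\vartheta=\min\{1,\sqrt{d/n}\}$. Each statement below holds for some instance of Assumption \ref{as} with $R,D\le3$. The instance may depend on all the given parameters.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Given $\mu\in[0,1]$: with probability at least $c$, every global minimizer $x_S$ of $\Phi_S$ has $\norm{\nabla H(x_S)}\ge c\psi(\vartheta)$.
\item Given $\mu\in(0,1]$: with probability at least $c$, every global minimizer $x_S$ of $\Phi_S$ has $\norm{\cG_\Phi(x_S)}\ge c\min\{1,\kappa\vartheta\}$.
\item Given $\mu=0$ and $r\in[0,1]$:
\[
\E\sup_{B(0,r)}\norm{\nabla H_S-\nabla H}\ge c\Big(n^{-1/4}+\min\big\{r,(r^2d/n)^{1/4}\big\}\Big).
\]
\end{enumerate}
In (a) and (b), the dual variable is a scalar.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Since $\nabla H_S(x_S)=0$ and $\cG_{\Phi_S}(x_S)=0$, parts (a) and (b) also bound the generalization and uniform convergence errors from below. Thus no analysis based on \eqref{eq:decomp} can improve the orders $d\eps^{-4}$ and $d\kappa^2\eps^{-2}$. A better sample complexity requires a different estimator.

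\section{Localization and Additive Sample Complexity}

\subsection{A Localized Estimator}

Set $K=\lceil\log_2(2R\sqrt d)\rceil$ and assume $n\ge4K$. Take disjoint batches from $S$: the batches $S_0,\dots,S_{K-1}$ have size $\lfloor n/(4K)\rfloor$, and the batches $S_K$ and $S'$ have size $\lfloor n/4\rfloor$. Define
\[
r_k=R2^{-k},\qquad\omega_k=C_0D\,\frac{\sqrt{2K}+r_k\sqrt{d+2K}}{\sqrt{|S_k|}},\qquad\rho_0=0,\qquad\rho_k=\rho_{k-1}+\frac{4\omega_{k-1}}{r_k}.
\]
The estimator proceeds as follows, with ties broken lexicographically.
\begin{enumerate}[leftmargin=2em]
\item Let $x_0$ minimize $\Phi_{S_0}$ on $\cX$.
\item For $k=1,\dots,K$, put $B_k=B(x_{k-1},r_k)$ and choose
\begin{equation}\label{eq:step}
x_k\in\argmin_{x\in B_k}\big\{H_{S_k}(x)+\rho_k\norm{x-x_{k-1}}\big\}.
\end{equation}
\item Let $\tilde x=x_K$ if $x_K$ is in the interior of $B_K$, and let $\tilde x=x_0$ otherwise.
\item Return $\hat x=z_{S'}(\tilde x)\in\cX$.
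\end{enumerate}
The same procedure serves both settings, and it does not use $\mu$.

\begin{theorem}[Additive Sample Complexity]\label{thm:additive}
Under Assumption \ref{as}, let $\beta=D\sqrt{K^3(d+K)/n}$. Then
\[
\E\norm{\nabla H(\hat x)}\le C\Big(\min\Big\{\frac{\sqrt D}{n^{1/4}},\sqrt{\frac\kappa n}\Big\}+\beta\Big),
\qquad
\E\norm{\cG_\Phi(\hat x)}\le C\Big(\frac\kappa{\sqrt n}+\beta\Big)\quad\text{if }\mu>0.
\]
For fixed $R$ and $D$, expected stationarity $\eps\in(0,1]$ is therefore attained with
\[
n_{\mathrm{NCC}}=\cO\big(\eps^{-4}+d\log^3(2d)\,\eps^{-2}\big),\qquad n_{\mathrm{NCSC}}=\cO\big((\kappa^2+d\log^3(2d))\,\eps^{-2}\big).
\]
\end{theorem}

For example, take an NC-C problem with $d=\eps^{-2}$. Solving \eqref{eq:emp} exactly needs $\Theta(\eps^{-6})$ samples in the worst case, while $\hat x$ needs $\tilde\cO(\eps^{-4})$. Steps 1 and 2 are global nonconvex minimizations, so the theorem makes no claim about running time. The proof is in Appendix \ref{app:additive}.

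\paragraph{Proof Sketch}
\textbf{Step 1}: By \eqref{eq:locosc}, differences of envelope values on a ball of radius $r\ge d^{-1/2}$ are accurate to order $r\sqrt{d/n}$. The error per unit length is $\sqrt{d/n}$, although gradients may be much less accurate.

\noindent\textbf{Step 2}: At each stage we raise the penalty by a multiple of this error per unit length. This keeps the next minimizer in the inner half of its ball, so the balls are nested. The last ball then contains a point where the empirical gradient has norm at most $\rho_K\le C\beta$.

\noindent\textbf{Step 3}: The last ball has radius at most $d^{-1/2}$ and is independent of $S_K$. There the term $\psi(\eta)$ in \eqref{eq:locgrad} is free of $d$.\qed

\subsection{Lower Bounds for Arbitrary Estimators}

A two-point argument, given in Appendix \ref{app:all}, shows that the dimension-free terms in Theorem \ref{thm:additive} are unavoidable.

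\begin{theorem}[Arbitrary Estimators]\label{thm:all}
Let $n,d\ge1$ and $\mu\in[0,1]$. Consider any randomized estimator $\hat x\in\cX$ that knows $f$ and observes $S$. There is an instance with $R\le3$ and $D=1$ on which $\E\norm{\nabla H(\hat x)}\ge c\psi(n^{-1/2})$. If $\mu>0$, there is also such an instance on which $\E\norm{\cG_\Phi(\hat x)}\ge c\min\{1,\kappa/\sqrt n\}$.
\end{theorem}

For fixed $R\ge3$ and $D$, the optimal NC-C rate is thus $\Theta(n^{-1/4})$ when $d\log^3(2d)\le\sqrt n$. The optimal NC-SC rate is $\Theta(\kappa/\sqrt n)$ when $d\log^3(2d)\le\kappa^2\le n$.

\section{Conclusion and Future Directions}

Uniform convergence for NC-SC and NC-C problems costs exactly the product of the dimension and the statistical cost of the inner maximization. Population stationarity costs at most the sum of that statistical cost and $\tilde\cO(d\eps^{-2})$. We do not claim that the latter term is optimal, and dimension-free methods are preferable when $d$ is very large. We also have not shown that a polynomial-time method can attain the additive bounds.

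\appendix

\section{Additional Definitions and Tools}

\begin{lemma}[Vector Bernstein Inequality \cite{Pinelis}]\label{lem:bern}
Let $W(\xi)$ take values in a Euclidean space, with $\norm W\le M$ and $\norm W_{L^2}\le\sigma$. For $s>0$, with probability at least $1-2e^{-s}$,
\[
\norm{\Delta W}\le2\sigma\sqrt{s/n}+2Ms/n.
\]
In particular, if $\norm W\le1$, then $\norm{\Delta W}\le4\min\{1,\sqrt{s/n}\}$ with this probability.
\end{lemma}

\begin{lemma}[Cocoercivity {\cite[Theorem 3.1]{PV}}]\label{lem:coco}
If $h$ is concave with $1$-Lipschitz gradient on an open convex set, then for all $y,y'$ in that set,
\[
\norm{\nabla h(y)-\nabla h(y')}^2\le\ip{\nabla h(y)-\nabla h(y')}{y'-y}.
\]
\end{lemma}
We apply this to $f(z,\cdot;\xi)$ on the relative interior of $\cY$. The inequality extends to $\cY$ by continuity.

\begin{lemma}[Stability in Gradients {\cite[Theorem 4.4]{Lei}}]\label{lem:lei}
Let $\norm{\nabla f}\le1$, and let $w(S)\in\cX\times\cY$ be a function of $m$ i.i.d.\ samples. Suppose that replacing one sample changes $\nabla f(w(S);\xi)$ by at most $\gamma$ in norm, for every $S$ and $\xi$. Then
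\[
\E\norm{\nabla F(w(S))-\nabla F_S(w(S))}\le4\gamma+m^{-1/2}.
\]
\end{lemma}

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $(z,y)$ and $(z',y')$ for the saddle points at $x$ and $x'$. Put
\[
A=F(z,y)-F(z,y'),\qquad A'=F(z',y')-F(z',y).
\]
Both are at least $\frac\mu2\norm{y-y'}^2$. Strong convexity in the first variable gives
\[
\cL_x(z',y)-\cL_x(z,y')\ge\tfrac12\norm{z-z'}^2+A,\qquad
\cL_{x'}(z,y')-\cL_{x'}(z',y)\ge\tfrac12\norm{z-z'}^2+A'.
\]
When we add these, the values of $F$ on the left cancel, leaving
\[
\norm{z-z'}^2+A+A'\le2\ip{z-z'}{x-x'}\le2\delta\norm{z-z'}.
\]
Thus $\norm{z-z'}\le2\delta$ and $\mu\norm{y-y'}^2\le A+A'\le\delta^2$.

Let $m=(y+y')/2$. We use Lemma \ref{lem:coco} for each $\xi$, then the optimality of $y$, and then concavity:
\begin{align*}
\norm{\nabla_yf(z,y;\cdot)-\nabla_yf(z,m;\cdot)}_{L^2}^2
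&\le\ip{\nabla_yF(z,y)-\nabla_yF(z,m)}{m-y}\\
&\le-\ip{\nabla_yF(z,m)}{y'-m}\\
&\le F(z,m)-F(z,y')\le A.
\end{align*}
In the same way, $\norm{\nabla_yf(z',y';\cdot)-\nabla_yf(z',m;\cdot)}_{L^2}^2\le A'$. Passing through the points $(z,y)$, $(z,m)$, $(z',m)$, $(z',y')$ gives
\[
\norm{g_x-g_{x'}}_{L^2}\le\sqrt A+\norm{z-z'}+\sqrt{A'}\le(2+\sqrt2)\delta.
\]

For the last claim, fix $\xi$ and let $Q(z,y)=f(z,y)+\ip{\nabla_yf(z,y)}{\bar y-y}$. With $e=\nabla_yf(z,y)-\nabla_yf(z,m)$, the tangent inequalities at $y$ and $m$ give
\[
\ip e{\bar y-m}\le Q(z,y)-Q(z,m)\le\ip e{\bar y-y}.
\]
Hence $|Q(z,y)-Q(z,m)|\le D\norm e$, and likewise at $(z',y')$. Also $|Q(z,m)-Q(z',m)|\le(1+D)\norm{z-z'}\le4D\delta$. The same four points therefore give
\[
\norm{q_x-q_{x'}}_{L^2}\le D(\sqrt A+\sqrt{A'})+4D\delta\le6D\delta.\qedhere
\]
\end{proof}

The next lemma is deterministic. It remains true if the population and empirical laws are replaced by any two laws of $\xi$. Inequality \eqref{eq:cmp-primal} is already implicit in \cite{ZHZH}.

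\begin{lemma}[Comparison at a Saddle Point]\label{lem:cmp}
Fix $x$, and put $u_x=\norm{\Delta p_x}$ and $v_x=\norm{\Delta g_x}$. Let $(z,y)=(z(x),y(x))$, and let $(z_S,y_S)$ be a saddle point of $F_S(z,y)+\norm{z-x}^2$. Then
\begin{align}
\norm{z_S-z}^2+\mu\norm{y_S-y}^2&\le u_x\norm{z_S-z}+v_x\norm{y_S-y},\label{eq:cmp-mono}\\
\norm{z_S-z}^2&\le u_x^2+\min\{2Dv_x,\ \kappa v_x^2\},\label{eq:cmp-z}\\
|H_S(x)-H(x)-\Delta q_x|&\le\tfrac12u_x^2+2Dv_x,\label{eq:cmp-val}\\
\norm{\nabla\Phi_S(z)-\nabla\Phi(z)}&\le u_x+\kappa v_x.\label{eq:cmp-primal}
\end{align}
The bounds involving $\kappa$ are asserted only for $\mu>0$. In all cases $\norm{z_S-z}\le2$.
\end{lemma}

\begin{proof}
Let $T=(\nabla_z\cL_x,-\nabla_y\cL_x)$, and let $T_S$ be its empirical version. Write $w=(z,y)$ and $w_S=(z_S,y_S)$. Optimality gives $\ip{T_S(w_S)}{w_S-w}\le0\le\ip{T(w)}{w_S-w}$. By strong monotonicity,
\[
\norm{z_S-z}^2+\mu\norm{y_S-y}^2\le\ip{T_S(w_S)-T_S(w)}{w_S-w}\le\ip{T(w)-T_S(w)}{w_S-w},
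\]
which proves \eqref{eq:cmp-mono}. Young's inequality then gives $\norm{z_S-z}^2\le u_x^2+2(v_xs-\mu s^2)$ with $s=\norm{y_S-y}\le D$. This proves \eqref{eq:cmp-z}.

By concavity and the optimality of $y$, every $y'\in\cY$ satisfies
\[
F_S(z,y')\le F_S(z,y)+\ip{\nabla_yF(z,y)+\Delta g_x}{y'-y}\le F_S(z,y)+Dv_x.
\]
By strong convexity and the optimality of $z$, every $z'\in\cX$ satisfies
\[
F_S(z',y)+\norm{z'-x}^2\ge F_S(z,y)+\norm{z-x}^2-u_x\norm{z'-z}+\tfrac12\norm{z'-z}^2.
\]
Since $H(x)=\cL_x(z,y)$, these two inequalities give
\[
-\tfrac12u_x^2\le H_S(x)-H(x)-(F_S-F)(z,y)\le Dv_x.
\]
Now \eqref{eq:cmp-val} follows from $(F_S-F)(z,y)=\Delta q_x-\ip{\Delta g_x}{\bar y-y}$.

If $\mu>0$, then $y=y^*(z)$. Let $y_S^*(z)$ maximize $F_S(z,\cdot)$. The monotonicity argument in the dual variable alone gives $\mu\norm{y_S^*(z)-y}\le v_x$. Smoothness then yields \eqref{eq:cmp-primal}.

Finally, adding the quadratic growth inequalities of the two proximal problems gives
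\[
\norm{z_S-z}^2\le(\Phi-\Phi_S)(z_S)-(\Phi-\Phi_S)(z)\le2\norm{z_S-z}.\qedhere
\]
\end{proof}

\begin{lemma}[Deviations on a Net]\label{lem:net}
In the notation of Theorem \ref{thm:local}, suppose $r\le\theta$ or $\theta\le1$. There is a finite deterministic $\upsilon$-net $N\subset B$ such that, with probability at least $1-e^{-t}$, all $x\in N$ satisfy
\[
v_x\le C\eta,\qquad u_x\le C\min\{\sqrt\eta,\sqrt\kappa\,\eta\},\qquad|\Delta(q_x-q_{x_0})|\le CD\eta.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bern}, outside an event of probability $4e^{-4t}$,
\begin{equation}\label{eq:root}
\max\{u_{x_0},v_{x_0}\}\le8\min\{1,\sqrt{t/n}\}.
\end{equation}
If $r\le\theta$, the choice $N=\{x_0\}$ finishes the proof.

Now let $\theta<r$ and $\theta\le1$. Put $J=\lceil\log_2(r/\theta)\rceil\ge1$, so that $J^2\le3r/\theta$. Let $N_0=\{x_0\}$. For $1\le j\le J$, let $N_j\subset B$ be an $r2^{-j}$-net with at most $(1+2^{j+1})^d\le6^{jd}$ points, and take $N=N_J$. Link each point of $N_j$ to a point of $N_{j-1}$ at distance at most $\delta_j=r2^{1-j}$.

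Consider any family of vector-valued functions $(W_x)$ with
\begin{equation}\label{eq:family}
\norm{W_x-W_{x'}}_{L^2}\le\norm{x-x'},\qquad\sup_\xi\norm{W_x(\xi)-W_{x'}(\xi)}\le1+\norm{x-x'}.
\end{equation}
Apply Lemma \ref{lem:bern} to each link at level $j$, with $s=4j(d+t)$. The total failure probability is at most $\sum_{j\ge1}2\cdot6^{jd}e^{-4j(d+t)}\le e^{-4t}$. Outside this event, summing along links gives
\begin{equation}\label{eq:chain}
\max_{x\in N}\norm{\Delta(W_x-W_{x_0})}\le\sum_{j=1}^J\big(4\delta_j\sqrt j\,\theta+8(1+\delta_j)j\theta^2\big)\le C(r\theta+J^2\theta^2+r\theta^2)\le Cr\theta.
\end{equation}

For every $\xi$ we have $\norm{g_x-g_{x'}}\le2$ and $|q_x-q_{x'}|\le3D+2\norm{x-x'}$. By Lemma \ref{lem:key}, the families $g_x/4$ and $q_x/(6D)$ therefore satisfy \eqref{eq:family}. Together with \eqref{eq:root}, this proves the first and third bounds.

If $\mu>0$, Lemma \ref{lem:key} gives $\norm{p_x-p_{x'}}\le3\sqrt\kappa\norm{x-x'}$ for every $\xi$. Then \eqref{eq:root} and \eqref{eq:chain} yield $u_x\le C\sqrt\kappa\,\eta$.

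For any $\mu\ge0$, apply Lemma \ref{lem:bern} to each $p_x$, $x\in N$, with $s=4J(d+t)$. Outside an event of probability $e^{-4t}$, this gives $u_x^2\le64J\theta^2\le Cr\theta\le C\eta$. The failure probabilities sum to at most $8e^{-4t}\le e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We always have $\norm{\nabla H_S-\nabla H}\le4$, hence $\osc_B(H_S-H)\le8r$. When $\mu>0$, we also have $\norm{\nabla\Phi_S-\nabla\Phi}\le2$. These bounds imply \eqref{eq:locgrad}--\eqref{eq:locprimal} if $r>\theta>1$. In all other cases we work on the event of Lemma \ref{lem:net}.

By \eqref{eq:cmp-z}, $\norm{\nabla H_S-\nabla H}\le C\psi(\eta)$ on $N$. This gradient difference is $4$-Lipschitz, which proves \eqref{eq:locgrad}.

By \eqref{eq:cmp-val}, $|H_S-H-\Delta q_{x_0}|\le CD\eta$ on $N$. Note that $\upsilon^2\le r\theta\le\eta$. By \eqref{eq:locgrad}, moving from a point of $B$ to its nearest net point changes $H_S-H$ by at most $C\upsilon(\sqrt{D\eta}+\upsilon)\le CD\eta$. This proves \eqref{eq:locosc}.

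By \eqref{eq:cmp-primal}, the map $x\mapsto(\nabla\Phi_S-\nabla\Phi)(z(x))$ has norm at most $C\kappa\eta$ on $N$. It is $8\kappa$-Lipschitz by Lemmas \ref{lem:basic} and \ref{lem:key}, which proves \eqref{eq:locprimal}.

Finally, the right side of \eqref{eq:locgrad} is at most $C\sqrt{D\eta}\le C\sqrt D\,(t(1+r^2d)/n)^{1/4}$. Integrating the tail bounds the expectation by $C\sqrt D\,((1+r^2d)/n)^{1/4}$. Using this for the ball of radius zero, together with Lipschitz continuity, gives the second bound $C\sqrt D\,n^{-1/4}+4r$. The smaller of the two implies \eqref{eq:locexp}.
\end{proof}

\section{Proof of Theorem \ref{thm:global}}\label{app:global}

\begin{proof}
The set $\cX^+=\cX+B(0,1)$ lies in a ball of radius $R+1$, so it is covered by at most $(2R+3)^d=e^{d\Lambda}$ unit balls. Apply Theorem \ref{thm:local} to each of them with $t=d\Lambda+\tau$, where $\tau\ge0$. With $\theta_0=\sqrt{d\Lambda/n}$, we have
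\[
\theta\le\sqrt{2+\tau}\,\theta_0,\qquad\eta\le2\theta,\qquad\upsilon=\min\{1,\theta\}\le\psi(\theta).
\]
Thus, with probability at least $1-e^{-\tau}$,
\[
\sup_{\cX^+}\norm{\nabla H_S-\nabla H}\le C\sqrt{2+\tau}\,\psi(\theta_0),\qquad
\sup_{x\in\cX^+}\norm{(\nabla\Phi_S-\nabla\Phi)(z(x))}\le C\sqrt{2+\tau}\,\kappa\theta_0,
\]
where the second bound requires $\mu>0$. In that case every $z\in\cX$ equals $z(x)$ for $x=z+\frac12\nabla\Phi(z)\in\cX^+$. Integrating the tails proves both claims.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{lemma}[Binomial Deviations]\label{lem:binom}
Let $1\le k\le n$ be an integer, and let $k/(2n)\le\pi\le1/2$. Take at least $2^{k-2}$ independent averages, each of $n$ i.i.d.\ Bernoulli$(\pi)$ variables. With probability at least $2^{-10}$, one of them is at most $\pi-2^{-7}\sqrt{\pi k/n}$.
\end{lemma}

\begin{proof}
Split the terms of one average into $\ell=\lceil k/8\rceil$ blocks, each of size at least $n/(2\ell)$. The centered sum $Z$ of a block has variance $V\ge n\pi/(4\ell)\ge1/8$, and $\E Z^4\le3V^2+V\le11V^2$. H\"older's inequality gives $\E|Z|\ge\sqrt{V/11}$. The negative part of $Z$ therefore has mean at least $\sqrt{V/44}$ and second moment at most $V$. By the Paley--Zygmund inequality,
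\[
\PP\big(Z\le-\sqrt{V/176}\big)\ge1/176\ge2^{-8}.
\]
This happens in all blocks with probability at least $2^{-k-7}$. The average is then below $\pi$ by at least $\sqrt{\pi\ell/(704n)}\ge2^{-7}\sqrt{\pi k/n}$. By independence, some average has this property with probability at least $1-\exp(-2^{-9})\ge2^{-10}$.
\end{proof}

All instances use $x=(s,w)\in\cX=[-1,1]\times U_{d-1}$, where $U_j$ is the unit ball of $\RR^j$ and $U_0=\{0\}$. By comparing volumes, $U_j$ contains $2^j$ points at mutual distance at least $1/2$. Define
\[
\sigma(u)=\max_{|y|\le1/2}\{yu-\tfrac\mu2y^2\}.
\]
This function is even, convex and $\frac12$-Lipschitz, with $\sigma'(u)=\min\{\frac12,\kappa u\}$ for $u>0$.

\begin{lemma}\label{lem:ridge}
Let $\vartheta\in(0,1]$, $D=1$ and $\Phi(s,w)=\sigma(a(s-s_*))$ with $|s_*|\le1$. Suppose $x=(s,w)\in\cX$ satisfies $\tau\triangleq|s-s_*|\ge2^{-17}\vartheta/a$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
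\item If $a=\frac14\sqrt{\max\{\vartheta,\mu\}}$, then $\norm{\nabla H(x)}\ge c\psi(\vartheta)$.
\item If $a=\frac14$ and $\mu>0$, then $\norm{\cG_\Phi(x)}\ge c\min\{1,\kappa\vartheta\}$.
\end{enumerate}
For both choices, $a\le\frac14$ and $2^{-17}\vartheta/a\le1$.
\end{lemma}

\begin{proof}
By symmetry assume $s>s_*$. The minimizer $s'$ of $\sigma(a(\cdot-s_*))+(\cdot-s)^2$ over $\RR$ lies in $[s_*,s]$, so it is the first coordinate of $z(x)$. If $s'\le s_*+\tau/2$, then $2(s-s')\ge\tau$. Otherwise $2(s-s')=a\sigma'(a(s'-s_*))\ge a\sigma'(a\tau/2)$. Hence
\[
\norm{\nabla H(x)}\ge\tfrac12\min\{\tau,\ a,\ \kappa a^2\tau\}.
\]
In case (i), we have $\vartheta/a=4\psi(\vartheta)$, $a\ge\psi(\vartheta)/4$ and $\kappa a^2\ge1/16$, which proves the claim.

In case (ii), $\partial_s\Phi(x)=a\min\{\frac12,\kappa a\tau\}\le(1+\kappa)\tau$. The step defining $\cG_\Phi$ thus stays in $\cX$, so $\norm{\cG_\Phi(x)}=a\min\{\frac12,\kappa a\tau\}$.
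\end{proof}

\begin{proof}[Proof of parts (a) and (b)]
Choose $2^{d-1}$ points $w_j\in U_{d-1}$ at mutual distance at least $1/2$. Let the coordinates $\xi^{(j)}$ of $\xi$ be independent uniform signs. Put
\[
\phi(w)=(1-16\norm w^2)_+^2,\qquad h(w;\xi)=2^{-10}\sum_j\xi^{(j)}\phi(w-w_j).
\]
The function $\phi$ is $C^1$ with $\norm{\nabla\phi}\le16$, and its Hessian has norm at most $128$ inside its support. The translated supports have disjoint interiors. So $|h|\le2^{-10}$, $\norm{\nabla h}\le1/64$, and $\nabla h$ is $\frac18$-Lipschitz.

Take $a$ from case (i) of Lemma \ref{lem:ridge} for part (a), and from case (ii) for part (b). On $\cY=[-\frac12,\frac12]$, define
\[
f(x,y;\xi)=y\big(as+h(w;\xi)\big)+h(w;\xi)-\tfrac\mu2y^2.
\]
Then $\nabla_xf=(ay,(1+y)\nabla h)$ and $\nabla_yf=as+h-\mu y$ have norms at most $0.15$ and $0.76$. Both are $1$-Lipschitz in each variable, so Assumption \ref{as} holds.

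Let $\bar h$ be the sample average of $h$. The primal functions are
\[
\Phi(s,w)=\sigma(as),\qquad\Phi_S(s,w)=\sigma(as+\bar h(w))+\bar h(w).
\]
Apply Lemma \ref{lem:binom} with $\pi=1/2$ and $k=\min\{d,n\}$. With probability at least $2^{-10}$, some coordinate of $\xi$ has sample mean at most $-2^{-7}\vartheta$. On this event, $M\triangleq-\min_w\bar h(w)\ge2^{-17}\vartheta$.

Since $\sigma$ is $\frac12$-Lipschitz, $\Phi_S$ is strictly increasing in the value $\bar h(w)$ for each $s$. Every global minimizer therefore has $\bar h(w)=-M$, and then $s=\min\{1,M/a\}\ge2^{-17}\vartheta/a$. Lemma \ref{lem:ridge} with $s_*=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (c)]
It suffices to obtain each of the two terms on a separate instance. We use the elementary identity
\begin{equation}\label{eq:soft}
\Big|\argmin_{|s|\le1}\big\{\tfrac12|as+b|+s^2\big\}\Big|=\min\{a/4,\ |b|/a\},\qquad0<a\le\tfrac14.
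\end{equation}

For the first term, take $f=y(as+2^{-10}\xi)$ on $\cY=[-\frac12,\frac12]$, where $\xi$ is a uniform sign and $a=\frac14n^{-1/4}$. By Lemma \ref{lem:binom} with $k=1$, the sample mean of $\xi$ has modulus at least $2^{-7}n^{-1/2}$ with probability at least $2^{-10}$. On that event, \eqref{eq:soft} gives $\norm{\nabla H_S(0)-\nabla H(0)}\ge cn^{-1/4}$.

If $d=1$ or $nr^2<1$, the first term dominates. Otherwise set
\[
k=\min\{d,\lfloor nr^2\rfloor\},\qquad\pi=r^2/2,\qquad a=\tfrac14(r^2k/n)^{1/4}\ge c\min\{r,(r^2d/n)^{1/4}\}.
\]
Lifting a packing of $U_{d-2}$ to a hemisphere gives $2^{d-2}$ unit vectors $e_j\in\RR^{d-1}$ at mutual distance at least $1/2$. Let $y=(y_0,\zeta)\in\cY=[-\frac12,\frac12]\times U_{d-1}$, and let the $\xi^{(j)}$ be independent Bernoulli$(\pi)$ variables. Let $\chi$ be the convex function with $\chi(-3)=0$ and $\chi'(u)=\min\{1,(u+3)_+\}$. Define
\[
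\ell_j(y)=128(\ip\zeta{e_j}-1)+y_0,\qquad
f(x,y;\xi)=\tfrac r4\ip w\zeta+y_0(as+2^{-16}\pi)-2^{-16}\sum_j\xi^{(j)}\chi(\ell_j(y)).
\]
This loss is concave in $y$. If $\ell_j(y)>-3$, then $\ip\zeta{e_j}>1-1/32$ and hence $\norm{\zeta-e_j}<1/4$. So at most one summand is nonzero at each $y\in\cY$. The gradient of the last term thus has norm at most $129\cdot2^{-16}$ and Lipschitz constant at most $2^{-16}(128^2+1)<1$. The bilinear part has operator norm at most $1/4$. Assumption \ref{as} follows, with $D\le3$.

By Lemma \ref{lem:binom}, with probability at least $2^{-10}$ there is an index $j$ whose sample mean $\bar\xi^{(j)}$ satisfies
\[
b\triangleq2^{-16}(\pi-\bar\xi^{(j)})\ge2^{-20}a^2.
\]
Consider the empirical proximal saddle problem centered at $x=(0,re_j)\in B(0,r)$. Set $w=\frac78re_j$ and $\zeta=e_j$. For every $(s,y_0)$, only the $j$th summand is active, and $\chi'(\ell_j(y))=1$. The gradient in $w$ is $\frac r4e_j+2(w-re_j)=0$. The gradient in $\zeta$ is $(\frac7{32}r^2-2^{-9}\bar\xi^{(j)})e_j$, which is an outward normal to $U_{d-1}$ because $\bar\xi^{(j)}\le r^2/2$.

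The remaining optimality conditions say exactly that $(s,y_0)$ is a saddle point of $y_0(as+b)+s^2$. By \eqref{eq:soft}, the first coordinate of $z_S(x)$ has modulus at least $2^{-20}a$. The same computation for the population has $b=0$, so the first coordinate of $z(x)$ is zero. Therefore $\norm{\nabla H_S(x)-\nabla H(x)}\ge ca$.
\end{proof}

\section{Proof of Theorem \ref{thm:additive}}\label{app:additive}

\begin{proof}
The choice of $K$ gives
\[
\frac1{4\sqrt d}\le r_K\le\frac1{2\sqrt d},\qquad d\le4^K,\qquad\Lambda\le2K.
\]
Also $|S_k|\ge n/(8K)$ for $k<K$, and $|S_K|=|S'|\ge n/8$. The sequence $\omega_k$ is nonincreasing. Since $\sum_{k<K}r_k^{-1}\le r_K^{-1}$,
\begin{equation}\label{eq:rho}
\rho_K=8\sum_{k<K}\frac{\omega_k}{r_k}\le CD\sqrt{\frac Kn}\Big(\frac{\sqrt{2K}}{r_K}+K\sqrt{d+2K}\Big)\le C\beta.
\end{equation}

Let $B_0$ be a fixed ball of radius $r_0=R$ containing $\cX$. Define the event
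\[
\mathcal E=\{\osc_{B_k}(H_{S_k}-H)\le\omega_k\text{ for all }0\le k\le K\}.
\]
The ball $B_k$ depends only on earlier batches. Applying \eqref{eq:locosc} conditionally on them, with $t=2K$, gives $\PP(\mathcal E^c)\le(K+1)e^{-2K}$.

\medskip\noindent\textbf{The balls are nested.}
Put $s_k=\norm{x_k-x_{k-1}}$. We show by induction that on $\mathcal E$, for $1\le k\le K$, we have $s_k\le r_k/2$ and
\begin{equation}\label{eq:inv}
H(x_{k-1})\le H(x)+\rho_{k-1}\norm{x-x_{k-1}}+\omega_{k-1}\qquad\text{for all }x\in B_k.
\end{equation}
By Lemma \ref{lem:basic}, $x_0\in B_0$ minimizes $H_{S_0}$, and $B_0$ contains a global minimizer of $H$. Hence $H(x_0)\le\min_{\RR^d}H+\omega_0$, which gives \eqref{eq:inv} for $k=1$.

Suppose \eqref{eq:inv} holds for some $k$. By \eqref{eq:step} and the definition of $\mathcal E$,
\begin{equation}\label{eq:opt}
H(x_k)+\rho_ks_k\le H(x)+\rho_k\norm{x-x_{k-1}}+\omega_k\qquad\text{for all }x\in B_k.
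\end{equation}
Adding \eqref{eq:opt} at $x=x_{k-1}$ to \eqref{eq:inv} at $x=x_k$ gives
\[
(\rho_k-\rho_{k-1})s_k\le\omega_{k-1}+\omega_k\le2\omega_{k-1}.
\]
Thus $s_k\le r_k/2$. For $k<K$, it follows that $B_{k+1}\subset B_k$. Inserting $\norm{x-x_{k-1}}\le\norm{x-x_k}+s_k$ in \eqref{eq:opt} then proves \eqref{eq:inv} for $k+1$.

\medskip\noindent\textbf{Stationarity of $\tilde x$.}
Whenever $x_K$ is interior to $B_K$, the optimality condition for \eqref{eq:step} gives $\norm{\nabla H_{S_K}(x_K)}\le\rho_K$. Otherwise $\mathcal E$ fails, $\tilde x=x_0$ and $\nabla H_{S_0}(x_0)=0$. In either case,
\begin{equation}\label{eq:three}
\norm{\nabla H(\tilde x)}\le\rho_K+\sup_{B_K}\norm{\nabla H_{S_K}-\nabla H}+\mathbf 1_{\mathcal E^c}\sup_\cX\norm{\nabla H_{S_0}-\nabla H}.
\end{equation}

For the middle term, condition on $B_K$ and apply \eqref{eq:locgrad}. Since $r_K\le d^{-1/2}$, we have $\eta\le C\sqrt{t/n}$ and $\upsilon\le C\sqrt{dt/n}$ for all $t\ge1$. Its expectation is therefore at most $C(\psi(n^{-1/2})+\sqrt{d/n})$.

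By the Cauchy--Schwarz inequality and Theorem \ref{thm:global}, the expectation of the last term is at most
\[
C\sqrt{\PP(\mathcal E^c)}\ \psi\big(\sqrt{8Kd\Lambda/n}\big)\le C\sqrt{K^3(4/e^2)^K}\ \psi(n^{-1/2})\le C\psi(n^{-1/2}).
\]
Combining these bounds with \eqref{eq:rho} gives $\E\norm{\nabla H(\tilde x)}\le C(\psi(n^{-1/2})+\beta)$.

\medskip\noindent\textbf{The final proximal step.}
The batch $S'$ is independent of $\tilde x$. Inequality \eqref{eq:locgrad} with $r=0$ and the previous bound yield
\begin{equation}\label{eq:fresh}
\E\norm{\nabla H_{S'}(\tilde x)}\le C(\psi(n^{-1/2})+\beta).
\end{equation}
Since $\nabla H$ is $2$-Lipschitz and $2(\tilde x-\hat x)=\nabla H_{S'}(\tilde x)$,
\[
\norm{\nabla H(\hat x)}\le\norm{\nabla H(\tilde x)}+\norm{\nabla H_{S'}(\tilde x)}.
\]
This proves the first claim.

Now let $\mu>0$ and $m=|S'|$. The vector $\nabla H_{S'}(\tilde x)-\nabla\Phi_{S'}(\hat x)$ lies in the normal cone of $\cX$ at $\hat x$. By \eqref{eq:mapping},
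\begin{equation}\label{eq:last}
\norm{\cG_\Phi(\hat x)}\le\norm{\nabla H_{S'}(\tilde x)}+\norm{\nabla\Phi(\hat x)-\nabla\Phi_{S'}(\hat x)}.
\end{equation}
Condition on $\tilde x$, and let $(\hat x,\hat y)$ be the unique saddle point of $F_{S'}(z,y)+\norm{z-\tilde x}^2$. Suppose that replacing one sample moves its two components by distances $\delta_x$ and $\delta_y$. Inequality \eqref{eq:cmp-mono} for the two empirical laws gives
\[
\tfrac\mu2(\delta_x+\delta_y)^2\le\delta_x^2+\mu\delta_y^2\le\tfrac2m(\delta_x+\delta_y).
\]
So $\delta_x+\delta_y\le4\kappa/m$, and Lemma \ref{lem:lei} applies with $\gamma=6\kappa/m$. Using \eqref{eq:cmp-primal} with the population and empirical laws exchanged, we obtain
\[
\E\norm{\nabla\Phi(\hat x)-\nabla\Phi_{S'}(\hat x)}\le2\kappa\,\E\norm{\nabla(F-F_{S'})(\hat x,\hat y)}\le\frac{48\kappa^2}m+\frac{2\kappa}{\sqrt m}.
\]
If $\kappa\le\sqrt m$, this is at most $50\kappa/\sqrt m$. If $\kappa>\sqrt m$, the same bound holds because the left side is at most $2$. Since $\psi(n^{-1/2})\le\kappa/\sqrt n$, the second claim follows from \eqref{eq:fresh} and \eqref{eq:last}.
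\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

\begin{proof}
Use $\cX$ and $\sigma$ from Appendix \ref{app:lower}, with $\cY=[-\frac12,\frac12]$. Put $\vartheta=n^{-1/2}$, and take $a$ from the case of Lemma \ref{lem:ridge} that matches the criterion. Let
\[
f(x,y;\xi)=y(as+2^{-10}\xi)-\tfrac\mu2y^2,\qquad\xi\in\{-1,1\}.
\]
This loss satisfies Assumption \ref{as}. Let $P_\pm$ be the law with mean $\pm\gamma$, where $\gamma=2^{-7}\vartheta$. Under $P_\pm$, the primal function is $\sigma(a(s-s_*))$ with $s_*=\mp2^{-17}\vartheta/a\in[-1,1]$.

The Kullback--Leibler divergence between the two sample laws is $n\gamma\log\frac{1+\gamma}{1-\gamma}\le3n\gamma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Writing $\hat s$ for the first coordinate of $\hat x$, we get
\[
\PP_+(\hat s\ge0)+\PP_-(\hat s\le0)\ge\tfrac12.
\]
Under one of the two laws, therefore, $|\hat s-s_*|\ge2^{-17}\vartheta/a$ with probability at least $\frac14$. Lemma \ref{lem:ridge} gives both claims.
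\end{proof}

\end{document}
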